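# THE CENTRAL LIMIT THEOREM FOR EMPIRICAL PROCESSES ON V-Č CLASSES: A SHORT PROOF BY ROUNDING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a suitably measurable Vapnik-Červonenkis class of square integrable functions with finite envelope and bounded means. It satisfies the central limit theorem exactly when its envelope has tails of order $o(t^{-2})$ and the majorizing measure condition for Gaussian continuity holds. This is Alexander's (1987) theorem in the form given by Romo (1993). We prove it by rounding the functions on dyadic strata of the envelope and applying the Sudakov-Fernique inequality once. The empirical process is never chained, and no exponential tail bound for it is needed.

*Key words and phrases:* central limit theorem; Gaussian comparison; majorizing measure; Vapnik-Červonenkis classes.

## 1 Introduction and preliminaries

Alexander (1987) determined which Vapnik-Červonenkis classes of functions, under mild measurability and centering conditions, satisfy the central limit theorem. Romo (1993) expressed the criterion through a majorizing measure and proved it by chaining. These are the two proofs known to us, and both pass through an exponential inequality for bounded Vapnik-Červonenkis classes. We obtain Romo's statement, Theorem 3.1 below, from an inequality between expectations, Proposition 2.2, whose proof takes a page.

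The idea is the following. On average, $O(4^k)$ of the $n$ observations fall where the envelope is of order $2^{-k}\sqrt n$. After rounding, the class takes only $e^{O(k)}$ values on them, and on this stratum the empirical squared distances exceed twice the true ones by $O(k2^{-k})$. We cover this excess by adding to the limiting Gaussian process one independent normal variable for each rounded value. The expected supremum grows by $O(k2^{-k/2})$, which is summable in $k$. Stratification and Gaussian comparison were already used by Alexander; the remarks at the end give further credits.

Let $X_1,X_2,\dots$ be the coordinates of the product of copies of a probability space $(S,\mathcal S,P)$. On a further factor, let $\{\varepsilon_i\}$ be independent random signs and $\{\gamma_i\}$ independent standard normal variables. We write $Pr^*$ and $E^*$ for outer probability and expectation, and

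$$Pf=\int f\,dP,\qquad \rho_2(f,g)=\big(P(f-g)^2\big)^{1/2},\qquad \nu_n(f)=n^{-1/2}\sum_{i=1}^n\big(f(X_i)-Pf\big).$$

Throughout, $\mathcal F\subset\mathcal L_2(S,\mathcal S,P)$ is a nonempty class whose envelope $F=\sup_{f\in\mathcal F}|f|$ is finite everywhere, and $F^*\ge F$ is its measurable envelope. Put

$$\mathcal F'=\{f-g:f,g\in\mathcal F\},\qquad \mathcal F'(\beta)=\{h\in\mathcal F':Ph^2\le\beta^2\},\qquad \|\Phi\|_{\mathcal H}=\sup_{h\in\mathcal H}|\Phi(h)|.$$

The bounded functions on $\mathcal F$ form the space $\ell^\infty(\mathcal F)$, and those that are also uniformly $\rho_2$-continuous form $C_u(\mathcal F,\rho_2)$. Convergence in law is in the sense of Hoffmann-Jørgensen, with a Radon limit.

Our only measurability assumption is the following.

**(M)** For all $n\ge1$, all $\beta>0$ and every choice of signs, $\|\sum_{i=1}^n\pm h(x_i)\|_{\mathcal F'(\beta)}$ is measurable for the completion of $P^n$.

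This is the part of the deviation measurability of $\mathcal F'(\beta)$, assumed by Romo, that permits conditioning on the sample in the symmetrized process. It enters only in Lemma 2.3.

We recall three classical results, none of which involves the Vapnik-Červonenkis property. Let $W$ be the centered Gaussian process on $\mathcal L_2$ with $EW(f)W(g)=P(fg)$. The first result is due to Fernique (1975) and Talagrand (1987a); see also Ledoux and Talagrand (1991), Chapters 11 and 12. It serves only to translate the majorizing measure condition.

**THEOREM 1.1.** *The process $\{W(f):f\in\mathcal F\}$ has a version with paths in $C_u(\mathcal F,\rho_2)$ if and only if some Borel probability measure $\mu$ on $(\mathcal F,\rho_2)$ satisfies*

$$\sup_{f\in\mathcal F}\int_0^\infty\Big(\log\frac1{\mu\{B_{\rho_2}(f,t)\}}\Big)^{1/2}dt<\infty,\qquad \lim_{\delta\to0}\sup_{f\in\mathcal F}\int_0^\delta\Big(\log\frac1{\mu\{B_{\rho_2}(f,t)\}}\Big)^{1/2}dt=0,\tag{1.1}$$

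*where $B_{\rho_2}(f,t)$ is the closed ball of center $f$ and radius $t$. In that case $(\mathcal F,\rho_2)$ is totally bounded.*

The supremum of a bounded separable Gaussian process has moments of all orders. For the version above, dominated convergence therefore gives

$$\omega(\delta):=E\sup_{f,g\in\mathcal F,\ \rho_2(f,g)\le\delta}|W(f)-W(g)|\longrightarrow0\quad\text{as }\delta\to0.\tag{1.2}$$

**LEMMA 1.2.** (a) *For a finite class $\mathcal U$ of integrable functions,*

$$E\max_{u\in\mathcal U}\sum_{i=1}^n\big(u(X_i)-Pu\big)\le\sqrt{2\pi}\,E\max_{u\in\mathcal U}\sum_{i=1}^n\gamma_iu(X_i).$$

(b) *If $A\subset\mathbf R^n$ has at most $e^L$ elements, each of Euclidean norm at most $R$, then $E\max_{a\in A}\sum_i\gamma_ia_i\le R\sqrt{2L}$. The same holds with $\varepsilon_i$ in place of $\gamma_i$.*

(c) *If $Y$ and $Y'$ are centered Gaussian processes on a finite set and $E(Y_s-Y_t)^2\le E(Y'_s-Y'_t)^2$ for all $s,t$, then $E\max_tY_t\le E\max_tY'_t$.*

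Part (a) is the usual symmetrization, with constant 2, followed by Jensen's inequality in $|\gamma_i|$. Part (b) is the standard bound for a finite maximum of subgaussian variables. Part (c) is the Sudakov-Fernique inequality; Chatterjee (2005) gives a short proof.

The last result is the asymptotic equicontinuity criterion, combined with the finite-dimensional central limit theorem (van der Vaart and Wellner (1996), Section 1.5).

**PROPOSITION 1.3.** *Suppose that $\sup_{f\in\mathcal F}|Pf|<\infty$, that $(\mathcal F,\rho_2)$ is totally bounded, and that*

$$\lim_{\delta\to0}\limsup_{n\to\infty}Pr^*\{\|\nu_n\|_{\mathcal F'(\delta)}>\eta\}=0\quad\text{for all }\eta>0.$$

*Then $\nu_n$ converges in law in $\ell^\infty(\mathcal F)$ to a centered Gaussian process with covariance $P(fg)-Pf\,Pg$ and paths in $C_u(\mathcal F,\rho_2)$.*

## 2 Rounding Vapnik-Červonenkis classes of functions

Associate with $f$ the set $G(f)=\{(s,t):0\le t\le f(s)\text{ or }f(s)\le t\le0\}$. We call $\mathcal F$ a *Vapnik-Červonenkis class* if, for some integer $v\ge1$, no set of $v$ points of $S\times\mathbf R$ has all its subsets cut out by the sets $G(f)$, $f\in\mathcal F$. By Sauer's (1972) lemma, these sets then cut out at most $(M+1)^v$ subsets of any set of $M$ points.

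In this section $\mathcal F$ is such a class, $C$ denotes constants depending only on $v$, and we assume that

$$t^2P\{F^*>t\}\le1\quad\text{for all }t>0.\tag{2.1}$$

Fix $n$. For $k\ge1$ define

$$S_k=\{2^{-k-1}\sqrt n<F^*\le2^{-k}\sqrt n\},\qquad m_k=\sharp\{i\le n:X_i\in S_k\}.$$

By (2.1), $Em_k=nP(S_k)\le4^{k+1}$.

Let $[f]_k$ be the function $n^{-1/2}fI_{S_k}$ rounded toward zero to an integer multiple of $8^{-k}$. For each $h\in\mathcal F'$ fix one representation $h=f-g$ with $f,g\in\mathcal F$, and put $h_k=[f]_k-[g]_k$. Then

$$|h_k|\le2^{1-k}I_{S_k},\qquad |n^{-1/2}hI_{S_k}-h_k|\le2\cdot8^{-k}I_{S_k}.\tag{2.2}$$

Summed over the sample, the rounding error is at most $e_k=2\cdot8^{-k}m_k$, and $Ee_k\le8\cdot2^{-k}$. We write $h_k(X)$ for the vector $(h_k(X_1),\dots,h_k(X_n))$.

**LEMMA 2.1.** *As $h$ ranges over $\mathcal F'$, the vector $h_k(X)$ takes at most $e^{L_k}$ values, where $L_k=2v\log(2+2\cdot4^km_k)$. Moreover, $EL_k\le Ck$.*

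PROOF. The vector $([f]_k(X_i))_{i\le n}$ is determined by which of the points

$$(X_i,\ \pm j8^{-k}\sqrt n),\qquad X_i\in S_k,\quad1\le j\le4^k,$$

belong to $G(f)$. There are at most $2\cdot4^km_k$ such points. Apply Sauer's lemma, and square the bound to account for differences. By Jensen's inequality, $EL_k\le2v\log(2+8\cdot16^k)\le Ck$. ∎

For an integer $r\ge1$, let $B=\{F^*\le2^{-r}\sqrt n\}$. Every $h\in\mathcal F'$ vanishes where $F^*=0$, so $hI_B=\sum_{k\ge r}hI_{S_k}$.

**PROPOSITION 2.2.** *Let $\mathcal F$ be a Vapnik-Červonenkis class satisfying (2.1). For every nonempty countable $\mathcal H\subset\mathcal F'$ and all $n,r\ge1$,*

$$E\sup_{h\in\mathcal H}\nu_n(hI_B)\le4\,E\sup_{h\in\mathcal H}W(h)+Cr2^{-r/2}.$$

PROOF. By monotone convergence we may take $\mathcal H$ finite. Put

$$Y(h)=\sum_{k\ge r}\sum_{i=1}^n\gamma_ih_k(X_i).$$

Lemma 1.2(a), (2.2) and $E|\gamma_i|\le1$ give

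$$E\max_h\nu_n(hI_B)\le\sqrt{2\pi}\Big(E\max_hY(h)+\sum_{k\ge r}Ee_k\Big)\le\sqrt{2\pi}\,E\max_hY(h)+C2^{-r}.\tag{2.3}$$

We first compare empirical and true distances on $S_k$. Let

$$Z_k=\max_u\sum_{i=1}^n\big(u(X_i)-Pu\big)\ge0,$$

where $u$ ranges over the functions $(h_k-h'_k)^2$ with $h,h'\in\mathcal H$. The vector $(u(X_i))_{i\le n}$ takes at most $e^{2L_k}$ values, each of norm at most $16\cdot4^{-k}\sqrt{m_k}$. By Lemma 1.2(a) and (b) and the Cauchy-Schwarz inequality,

$$EZ_k\le C4^{-k}E\sqrt{m_kL_k}\le C4^{-k}\sqrt{Em_k\,EL_k}\le Ck2^{-k}.$$

Also, by (2.2),

$$nP(h_k-h'_k)^2\le2P\big((h-h')^2I_{S_k}\big)+2nP(S_k)(4\cdot8^{-k})^2,$$

and the last term is at most $128\cdot16^{-k}$. With $\sigma_k=(Z_k+128\cdot16^{-k})^{1/2}$ we thus have, for all $h,h'\in\mathcal H$,

$$\sum_{i=1}^n(h_k-h'_k)^2(X_i)\le2P\big((h-h')^2I_{S_k}\big)+\sigma_k^2\,I_{\{h_k(X)\ne h'_k(X)\}},\qquad E\sigma_k^2\le Ck2^{-k}.\tag{2.4}$$

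The indicator may be inserted because the left side vanishes when $h_k(X)=h'_k(X)$.

Now fix the sample, and let $E'$ denote expectation with the sample fixed. For each $k$ and each value $y$ of $h_k(X)$, take a standard normal variable $\xi(k,y)$, all independent of each other and of $W$. Define

$$Y'(h)=\sqrt2\,W(h)+\sum_{k\ge r,\ m_k>0}\sigma_k\,\xi\big(k,h_k(X)\big).$$

The sum is finite. Since the strata are disjoint, summing (2.4) over $k$ yields

$$E'\big(Y(h)-Y(h')\big)^2\le2P(h-h')^2+\sum_{k\ge r}\sigma_k^2\,I_{\{h_k(X)\ne h'_k(X)\}}\le E'\big(Y'(h)-Y'(h')\big)^2.$$

By Lemma 1.2(c), and then (b),

$$E'\max_hY(h)\le E'\max_hY'(h)\le\sqrt2\,E\max_hW(h)+\sum_{k\ge r}\sigma_k\sqrt{2L_k}.$$

Finally, $E(\sigma_k\sqrt{L_k})\le(E\sigma_k^2\,EL_k)^{1/2}\le Ck2^{-k/2}$. Integrate over the sample and substitute in (2.3), noting that $2\sqrt\pi\le4$. ∎

For countable classes this is all we need. In general, a function may differ on the sample from arbitrarily good $\rho_2$-approximations of it. The next lemma bounds that difference. Write

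$$\|\Phi\|_0=\lim_{\beta\downarrow0}\|\Phi\|_{\mathcal F'(\beta)}.$$

**LEMMA 2.3.** *Let $\mathcal F$ be a Vapnik-Červonenkis class satisfying (2.1) and (M). For all $n,r\ge1$,*

$$E^*\Big\|n^{-1/2}\sum_{i=1}^n|hI_B|(X_i)\Big\|_0\le Cr2^{-r}.$$

PROOF. Fix signs $\varepsilon_1,\dots,\varepsilon_n$. For $J\subset\{1,\dots,n\}$ put $R_J=\|\sum_{i\in J}\varepsilon_ih(X_i)\|_0$, which is completion measurable by (M). We claim that $R_J\le R_K$ almost surely whenever $J\subset K$.

Indeed, fix $(X_i)_{i\in J}$ and choose $h^{(j)}\in\mathcal F'(2^{-j})$ with $|\sum_{i\in J}\varepsilon_ih^{(j)}(X_i)|\to R_J$. Since $\sum_jP(h^{(j)})^2<\infty$, we have $h^{(j)}\to0$ almost everywhere. For almost all values of the other coordinates, $|\sum_{i\in K}\varepsilon_ih^{(j)}(X_i)|$ therefore has the same limit, so that $R_K\ge R_J$. Fubini's theorem proves the claim.

Splitting $K$ according to the sign of $\varepsilon_ih(X_i)$, we obtain

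$$\Big\|\sum_{i\in K}|h(X_i)|\Big\|_0\le2\max_{J\subset K}R_J\le2R_K.\tag{2.5}$$

Outside one null set this holds for all $K$ and all signs, since there are finitely many choices.

Fix a sample outside that set. Take $K=\{i:X_i\in S_k\}$ and let $D_k=\|n^{-1/2}\sum_{i\in K}|h(X_i)|\|_0$, which is finite. By (2.2),

$$\Big\|\sum_{i=1}^nh_k(X_i)^2\Big\|_0\le2^{1-k}(D_k+e_k).$$

Average (2.5) over the signs, replacing $n^{-1/2}h$ by $h_k$ on the right at a cost of $e_k$. Apply Lemma 1.2(b) to the vectors $\pm h_k(X)$, $h\in\mathcal F'(\beta)$, of which there are at most $2e^{L_k}\le e^{2L_k}$, and let $\beta\downarrow0$. This gives

$$D_k\le2e_k+2\big(4L_k\,2^{1-k}(D_k+e_k)\big)^{1/2}\le2e_k+\tfrac12(D_k+e_k)+16\cdot2^{-k}L_k.$$

Hence $D_k\le5e_k+32\cdot2^{-k}L_k$. This bound is measurable and has expectation at most $Ck2^{-k}$. Summing over $k\ge r$ finishes the proof. ∎

## 3 Results

**THEOREM 3.1.** *Let $\mathcal F\subset\mathcal L_2(S,\mathcal S,P)$ be a Vapnik-Červonenkis class that satisfies (M), has an everywhere finite envelope, and has $\sup_{f\in\mathcal F}|Pf|<\infty$. Then $\nu_n$ converges in law in $\ell^\infty(\mathcal F)$ to a centered Gaussian process $G_P$ with covariance $P(fg)-Pf\,Pg$ and paths in $C_u(\mathcal F,\rho_2)$ if and only if*

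(i) *$t^2P\{F^*>t\}\to0$ as $t\to\infty$, and*

(ii) *some Borel probability measure $\mu$ on $(\mathcal F,\rho_2)$ satisfies (1.1).*

PROOF. *Sufficiency.* Multiplying $\mathcal F$ by a positive constant, we may assume (2.1). By Theorem 1.1, $(\mathcal F,\rho_2)$ is totally bounded and (1.2) holds. Choose a countable dense subclass $\mathcal F_0$, fix $\delta>0$ and $r\ge1$, and let

$$\mathcal H=\{f-g:f,g\in\mathcal F_0,\ \rho_2(f,g)\le2\delta\}.$$

This class is symmetric and contains 0. For $0<\beta\le\delta/2$, each element of $\mathcal F'(\delta)$ is the sum of one element of $\mathcal H$ and two elements of $\mathcal F'(\beta)$. Also, $|Ph|\le\beta$ on $\mathcal F'(\beta)$. Letting $\beta\downarrow0$, we find that whenever $X_1,\dots,X_n$ all lie in $B=\{F^*\le2^{-r}\sqrt n\}$,

$$\|\nu_n\|_{\mathcal F'(\delta)}\le\sup_{h\in\mathcal H}\nu_n(hI_B)+2\sqrt n\,P(F^*I_{B^c})+2\Big\|n^{-1/2}\sum_{i=1}^n|hI_B|(X_i)\Big\|_0.\tag{3.1}$$

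By (i), the probability that some $X_i$ lies outside $B$ is at most $nP(B^c)\to0$. The middle term of (3.1) also tends to zero, because (i) gives

$$tP\big(F^*I_{\{F^*>t\}}\big)=t^2P\{F^*>t\}+t\int_t^\infty P\{F^*>s\}\,ds\longrightarrow0.$$

Markov's inequality, Proposition 2.2 and Lemma 2.3 now yield

$$\limsup_{n\to\infty}Pr^*\{\|\nu_n\|_{\mathcal F'(\delta)}>\eta\}\le\frac{4\,\omega(2\delta)+Cr2^{-r/2}}{\eta}.$$

Let $r\to\infty$ and $\delta\to0$, and apply Proposition 1.3.

*Necessity.* This direction is standard, and we include it for completeness. Let $\zeta$ be standard normal and independent of $G_P$. Then $G_P(f)+\zeta Pf$ is a version of $W$ with paths in $C_u(\mathcal F,\rho_2)$, so (ii) follows from Theorem 1.1.

For (i), put $c=\sup_{f}|Pf|$ and let $U_n$ be the measurable envelope of $\sqrt n\|\nu_n\|_{\mathcal F}$, regarded as a function on $S^n$. Let $U^{(i)}$ be $U_{n-1}$ evaluated at $(X_j)_{j\le n,\,j\ne i}$. Then $F(X_i)\le c+U_n+U^{(i)}$. Measurable envelopes commute with coordinate projections (van der Vaart and Wellner (1996), Section 1.2), so

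$$F^*(X_i)\le c+U_n+U^{(i)}\quad\text{almost surely}.\tag{3.2}$$

Take $\lambda>0$ so large that $\alpha=Pr\{\|G_P\|_{\mathcal F}\ge\lambda\}<1/8$, and set

$$\alpha_n=Pr\{U_n>\lambda\sqrt n\},\qquad p_n=P\{F^*>c+2\lambda\sqrt n\}.$$

By the portmanteau theorem $\limsup_n\alpha_n\le\alpha$, so $\alpha_{n-1},\alpha_n<1/8$ for large $n$.

For $i\le n$, let $A_i$ be the event that $i$ is the first index with $F^*(X_i)>c+2\lambda\sqrt n$ and that $U^{(i)}\le\lambda\sqrt n$. These events are disjoint, and by (3.2) each forces $U_n>\lambda\sqrt n$ almost surely. Since $X_i$ is independent of the other coordinates, for large $n$,

$$Pr(A_i)\ge p_n\big((1-p_n)^{i-1}-\alpha_{n-1}\big)\ge p_n/4\quad\text{whenever }(i-1)p_n\le1/2.$$

Summing over these $i$ gives $\alpha_n\ge\min(np_n/4,\,1/8)$, and hence $np_n\le4\alpha_n$. Given a large $t$, choose $n$ with $c+2\lambda\sqrt n\le t<c+2\lambda\sqrt{n+1}$. It follows that

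$$\limsup_{t\to\infty}t^2P\{F^*>t\}\le16\lambda^2Pr\{\|G_P\|_{\mathcal F}\ge\lambda\}.$$

The right side tends to zero as $\lambda\to\infty$, because $E\|G_P\|_{\mathcal F}^2<\infty$. ∎

**REMARKS.** (a) Sufficiency uses only Fernique's half of Theorem 1.1, and Talagrand's half is needed only for the necessity of (ii). If (ii) is replaced by the existence of a version of $W$ in $C_u(\mathcal F,\rho_2)$, the same proof gives the pregaussian form of the theorem with no majorizing measures at all. Total boundedness then follows from the boundedness of $W$, by Sudakov's inequality.

(b) Alexander's proof, as described by Romo (1993), combines geometric strata and Gaussian comparison with an exponential inequality for bounded classes (his Proposition 4.8). Romo derives a similar inequality from covering number bounds and Le Cam's square root trick. He then uses two truncations, a chaining with strata depending on $f$, Bernstein's inequality, conditioning on the number of observations above each level, and Chang's (1964) ratio theorem. None of these steps of Romo's is needed here. Their work is done by (2.4), which uses only the first moment of $m_k$. Unlike his chaining, our comparison is specific to Gaussian limits, and we make no claim about stable ones.

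(c) Conditioning on the sample and comparing a randomized empirical process with its Gaussian limit is a method of Giné and Zinn (1984). Adding independent noise to make a Gaussian comparison valid is a familiar device. On a single stratum its cost $\sigma_k\sqrt{L_k}$ has the form of Chatterjee's (2005) error bound for the Sudakov-Fernique inequality. The separation of a class into a separable part and an almost null part, which lies behind Lemma 2.3, appears in Talagrand (1987b). Our contribution is to combine rounding with such noise so that a single comparison handles all the strata.
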